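# Local Steps Can Make Over-Parameterized Federated Learning Differentially Private without Noise Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the sampling noise of federated learning provide worst-case differential privacy (DP) under secure aggregation? For FedSGD, Zhang, Psounis and Avestimehr showed that every possible gradient must then lie in the span of the gradients already present. They concluded that over-parameterized models need added noise. We show that local steps can remove this obstruction. We study FedAvg with Gaussian sampling weights, a finite record domain and exact arithmetic.

Our main result concerns analytic losses on a $d$-dimensional cube, trained in the parametrization $\phi=\sin\theta$, under a non-degeneracy condition that logistic regression with sign features satisfies. For almost every global model and every sufficiently large local step size, a round with $N\ge\tilde O(\sqrt d/\epsilon)$ users and $\tilde O(1+d/(N\epsilon^2))$ local steps is $(\epsilon,\delta)$-DP on all datasets. For $N\le d$, it estimates the gradient as accurately as the Gaussian mechanism, up to logarithms. The number of records can thus be far below the number of parameters.

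For arbitrary step sizes, we give a necessary and sufficient condition for DP with sufficiently many users. Generic tanh networks with a learned input offset and a wide first layer satisfy it with four local steps, and in general not with three. We do not bound the step size required in the first result, or the number of users required for these networks.

## 1 Introduction

In federated learning (FL) with secure aggregation (SA), the server sees only the sum of the users' updates [3, 4]. These updates are random, so each user is partly hidden by the others. Elkordy et al. [2] bounded the resulting mutual information and left open whether the same randomness can give worst-case DP.

Zhang, Psounis and Avestimehr [1] studied this question for FedSGD, where each user takes one gradient step. The aggregate then lies in the span of the per-record gradients, and a record whose gradient leaves this span is exposed. They proved DP for Gaussian sampling weights when each user's gradient covariance is non-singular on a subspace containing all possible gradients. In full dimension, this needs at least as many records per user as there are parameters. They concluded that over-parameterized models require added noise, and suggested that their analysis carries over to FedAvg.

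In FedAvg, however, gradients are evaluated at random local iterates. This raises three questions:

1. *What replaces the span condition when users take several local steps?*
2. *Can neural networks satisfy the new condition on every dataset?*
3. *Can FedAvg have a small $\epsilon$ and a small error with fewer records than parameters?*

**Contributions.** We answer these questions for Gaussian sampling weights, finite record domains and exact arithmetic. We make no assumption on how the data are generated.

- Theorem 1 shows that, for analytic losses and sufficiently many users, FedAvg is DP exactly when the span of the gradients *reachable* by local training does not depend on the local dataset.
- Theorem 2 verifies this for almost every tanh network with a learned input offset and a first layer wider than the input. Four local steps suffice at every depth, even if all users hold copies of one record. The required number of users depends on an eigenvalue that we prove positive but do not estimate.
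- Theorem 3, our main result, answers the third question for non-degenerate losses in the sine parametrization, at almost every global model and with a sufficiently large local step size. About $\sqrt d$ users suffice, each holding as little as one record. Up to logarithms, this is the number needed for private mean estimation even when noise addition is allowed [10].

## 2 Preliminaries

### 2.1 Federated learning

There are $N$ users. Each holds a local dataset $S=(z_1,\dots,z_D)$ of records from a finite set $\mathcal Z$. The gradient of record $z$, possibly clipped, is $g(\theta;z)\in\mathbb R^d$.

Starting from the global model $\theta_0=\theta$, a user takes $K$ local steps of size $\eta$:

$$
\theta_{t+1}=\theta_t-\eta\sum_{j=1}^D w_{tj}\,g(\theta_t;z_j),\qquad w_{tj}=\frac1D+\frac{\xi_{tj}}{\sqrt{BD}}. \tag{1}
$$

The $\xi_{tj}$ are standard Gaussians, independent across steps, records and users. This is the Gaussian sampling of [5] used in [1], with $B$ playing the role of the batch size. The case $K=1$ is FedSGD.

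User $i$ submits $X_i=\theta_K-\theta_0$. We write

$$
\Sigma_S(\theta)=\frac1D\sum_{j=1}^D g(\theta;z_j)g(\theta;z_j)^\top .
$$

### 2.2 Threat model for FL with SA

Users follow the protocol and keep their sampling weights secret. The server is honest but curious, and observes only $Y=\sum_iX_i$. It knows the loss, the global model, all hyperparameters and all records other than those being protected.

### 2.3 Differential privacy

Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(A)\le e^\epsilon Q(A)+\delta$ for every event $A$, and the same holds with $P$ and $Q$ exchanged.

A round is *record-level* $(\epsilon,\delta)$-DP if replacing any one record gives $(\epsilon,\delta)$-close laws of $Y$. It is *user-level* DP if this holds when a whole local dataset is replaced. Our positive results are user-level. Our negative results hold already at the record level.

If two laws are conditionally $(\epsilon,\delta)$-close outside a common event of probability $\delta'$, they are $(\epsilon,\delta+\delta')$-close. For $\epsilon\le1$, a chain of three $(\epsilon/3,\delta)$-close pairs gives an $(\epsilon,5\delta)$-close pair.

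### 2.4 Standard tools

We use the following known facts, together with the fact that a nonzero real-analytic function on $\mathbb R^n$ vanishes only on a null set.

**(F1) Gaussian shifts [6].** Two Gaussians with equal covariance, whose means are at Mahalanobis distance at most $\mu$, are $(\mu^2/2+\mu\sqrt{2\tau},\,e^{-\tau})$-close for every $\tau>0$.

**(F2) Composition [6].** Products of $d$ pairs of $(\epsilon_0,\delta_0)$-close laws are $(\epsilon_0\sqrt{2d\tau}+d\epsilon_0(e^{\epsilon_0}-1),\ d\delta_0+e^{-\tau})$-close.

**(F3) Matrix Chernoff bound [7].** Let $M_l$ be independent $d\times d$ matrices with $0\preceq M_l\preceq RI$ and $\sum_l\mathbb EM_l\succeq\Lambda I$. Then $\sum_lM_l\succeq\Lambda I/2$, except with probability at most $de^{-\Lambda/(8R)}$.

**(F4) Convergence of image measures [8].** Let $\Phi_n\to\Phi$ in $C^1([0,1]^r;\mathbb R^d)$, and suppose that the Jacobian of $\Phi$ has rank $d$ almost everywhere. Then the images of the uniform law under $\Phi_n$ converge in total variation to its image under $\Phi$, which has a density.

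## 3 Problem Statement

### 3.1 Negative result for FedSGD

Suppose that every user holds $D$ copies of a record $z$. With $K=1$, the aggregate is a multiple of $g(\theta;z)$. Replacing one copy by a record with a non-parallel gradient moves the aggregate off this line almost surely. Hence DP fails for every $\delta<1$, however large $N$ is.

If $ND<d$ and the possible gradients span $\mathbb R^d$, a similar replacement exists for every dataset. This is the obstruction identified in [1].

### 3.2 What local steps change

Let $H_a$ be the Jacobian of $g(\cdot;z_a)$. Expanding the second local step gives terms $H_a\,g(\theta;z_b)$, which are the terms appearing in the Lie brackets of the gradient fields. They need not lie in the span of the original gradients.

Moreover, the aggregate depends on $NDK$ sampling weights, so it can have a density even when $ND\ll d$. We need to show that this randomness covers every direction on every dataset. For a small $\epsilon$ with few users, it must also cover these directions evenly.

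## 4 Theoretical Results for Arbitrary Step Sizes

### 4.1 Basic assumption

**Assumption 1 (Analytic directions and bounded gradients).** We have $\|g\|\le C$ and $g(\theta;z)=c(\theta;z)\,v(\theta;z)$. Here $v(\cdot;z)$ is real-analytic on $\mathbb R^d$, and the scalar $c$ is measurable and never zero.

**Remark 1: Applicability of Assumption 1.** Clipped gradients of an analytic loss $\ell$ satisfy it with $v=\nabla\ell$. For an analytic network $f$ with scalar output, trained with clipped logistic-loss gradients, one can take $v=\nabla f$.

**Lemma 1 (Size of an update).** With probability at least $1-\sqrt2e^{-\tau}$,

$$
\|X_i\|\le\eta KC\big(1+2\sqrt{\tau/B}\big).
$$

*Proof.* The mean weights contribute at most $\eta KC$. Given the past, $Z_t=D^{-1/2}\sum_j\xi_{tj}g(\theta_t;z_j)$ is a centered Gaussian whose covariance has trace at most $C^2$. Jensen's inequality over its eigenvalues gives $\mathbb E\exp(\|Z_t\|^2/4C^2)\le\sqrt2$. By convexity, the same bound holds for $K^{-1}\sum_tZ_t$. Markov's inequality completes the proof. ∎

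### 4.2 Necessary and sufficient condition for DP

Let $R_k(S)$ be the set of points reachable from $\theta$ by $k$ moves

$$
\theta'\mapsto\theta'+\sum_js_j\,v(\theta';z_j),\qquad s\in\mathbb R^D.
$$

These sets increase with $k$, since $s=0$ is allowed. Define

$$
V_K(S)=\operatorname{span}\{v(\theta';z):\theta'\in R_{K-1}(S),\ z\in S\},\qquad \Gamma_S=\mathbb E\,\Sigma_S(\theta_{K-1}).
$$

The space $V_1(S)$ is the gradient span used in [1].

**Theorem 1 (The reachable span decides DP).** Under Assumption 1, fix $\theta,\eta,B$ and $K$.

(a) Suppose that $V_K(S)$ is not the same for all $S\in\mathcal Z^D$. Then for every $N$, two datasets differing in one record give mutually singular aggregates.

(b) Suppose that all $V_K(S)$ equal one nonzero space $V$. Let $\lambda>0$ be the smallest nonzero eigenvalue among the matrices $\Gamma_S$, and let $\tau=\log(5/\delta)$. If $(N-1)\lambda\ge8C^2(\tau+\log d)$, the round is user-level $(\epsilon,\delta)$-DP, where

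$$
\epsilon=\frac{\mu^2}2+\mu\sqrt{2\tau},\qquad \mu=KC\big(\sqrt B+2\sqrt\tau\big)\sqrt{\frac{8}{(N-1)\lambda}}.
$$

*Proof.* The coefficients $s_{tj}=-\eta w_{tj}c(\theta_t;z_j)$ have a positive joint density, because each step's coefficients are non-degenerate Gaussians given the past. The iterates are analytic functions of these coefficients.

Consequently, if $u$ is not orthogonal to $V_K(S)$, there is a record $z\in S$ with

$$
\langle u,g(\theta_{K-1};z)\rangle\ne0\quad\text{almost surely}. \tag{2}
$$

All gradients used by the user lie in $V_K(S)$. Hence the update lies in $V_K(S)$, and $\Gamma_S$ has range exactly $V_K(S)$.

(a) Any two local datasets are connected by single replacements. So there are neighbors $S,S'$ and a vector $u$ that is orthogonal to $V_K(S)$ but not to $V_K(S')$. If all users hold $S$, then $\langle u,Y\rangle=0$. If one of them holds $S'$ instead, (2) and the Gaussian weights of the last step give $\langle u,Y\rangle\ne0$ almost surely.

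(b) Condition on the first $K-1$ steps of the $N-1$ unchanged users. Their sum is then Gaussian. By (F3) applied on $V$, its covariance on $V$ is at least $\eta^2(N-1)\lambda/(2B)$, except with probability $e^{-\tau}$.

Condition also on both versions of the changed user's update. Their difference lies in $V$. By Lemma 1, its Mahalanobis norm is at most $\mu$, except with a further probability $2\sqrt2e^{-\tau}$. Now apply (F1). The total additive term is $(2+2\sqrt2)e^{-\tau}\le\delta$. ∎

### 4.3 Deep networks with four local steps

For an input $x\in\mathbb R^p$, consider the network

$$
f(\theta;x)=F\big(W(x+b)+c;\ \vartheta\big),\qquad\theta=(b,W,c,\vartheta),\quad W\in\mathbb R^{m\times p}.
$$

The map $F(u;\vartheta)$ applies $\tanh$ to $u$, then any number of fully connected tanh layers with biases, and finally an affine scalar output. This is a standard multilayer network preceded by a learned offset $b$. All parameters are trained with clipped logistic-loss gradients, so we take $v=\nabla f$.

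Put $h=x+b$, $q=\nabla_uF$ and $r=W^\top q$. Then

$$
\nabla f=(r,\ qh^\top,\ q,\ \nabla_\vartheta F).
$$

Along the line $\theta(s)=\theta+s\nabla f(\theta;x)$, the shifted input and the rows of $W$ are affine in $s$:

$$
h(s)=h+sr,\qquad W_k(s)=W_k+sq_kh.
$$

Call $\theta$ *regular for $x$* if the following functions of $s$ are linearly independent: the $q_k(s)$, the $s\,q_k(s)$, and the coordinates of $\nabla_\vartheta F(s)$.

We use Fefferman's identifiability theorem [9]. It states that, for each fully connected tanh architecture, there is a dense open set of parameters within which two networks computing the same function differ only by permutations and sign changes of neurons.

**Lemma 2 (Regular points are generic).** For each $x$, the regular points form an open set whose complement is null.

*Proof.* Regularity means that some matrix of evaluations of the listed functions has a nonzero determinant. Such a determinant is analytic in $\theta$, so it suffices to find one regular point.

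Consider the scalar-input network $n(s)=F(c+s\omega;\vartheta)$. Its gradient in $(c,\omega,\vartheta)$ is $(q,sq,\nabla_\vartheta F)$. The span of these gradients over $s$ has its maximal dimension $\rho$ on a dense open set of parameters. Choose such parameters within Fefferman's set, and choose $s_1,\dots,s_\rho$ with independent gradients.

If $\rho$ were less than the number of parameters, the level set of $(n(s_1),\dots,n(s_\rho))$ would locally contain a curve. By maximality of $\rho$, every $n(s)$ would be constant along this curve, contradicting [9]. So the coordinates of the gradient are independent functions of $s$.

In particular $\omega\ne0$, and $\langle\omega,q(s)\rangle$ is not identically zero. After translating $s$, we may assume that $a=\langle\omega,q(0)\rangle\ne0$.

Now take $b=-x$ and $W=L\omega e_1^\top$, so that $h=0$ and $r=Lae_1$. At the point $\theta(s/(aL^2))$, the product $Wh$ equals $s\omega$, while $c$ and $\vartheta$ have moved by $O(L^{-2})$. After this rescaling of $s$, the listed functions converge pointwise to the independent functions above as $L\to\infty$. Hence $\theta$ is regular for large $L$. ∎

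**Theorem 2 (Four local steps).** Let $m\ge p+1$. For almost every $\theta$ and all $\eta,B,D$, the following hold.

(a) If $K\ge4$, then $V_K(S)=\mathbb R^d$ for every local dataset. Hence, for each $\delta>0$ and all large $N$, the round is user-level $(O(N^{-1/2}),\delta)$-DP on all datasets. The constant is given by Theorem 1(b).

(b) If $K\le3$ and the possible inputs do not lie in a two-dimensional affine plane, then record-level DP fails for every $N$, every $\epsilon$ and every $\delta<1$.

*Proof.* Since $\mathcal Z$ is finite, almost every $\theta$ is regular and has $q\ne0$ for every possible input. We may also assume that any $m-1$ rows of $W$ span $\mathbb R^p$. Fix such a $\theta$.

(a) It suffices to treat a single record, since the other coefficients may be zero. Let $(\beta,A,\gamma,\zeta)$ be orthogonal to $\nabla f$ throughout $R_3$.

Take a regular point of $R_2$. Its line lies in $R_3$, so along that line

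$$
\sum_kq_k(s)\big[\beta\cdot W_k(s)+A_k\cdot h(s)+\gamma_k\big]+\zeta\cdot\nabla_\vartheta F(s)=0 .
$$

Each bracket is affine in $s$. Regularity gives $\zeta=0$ and, for every $k$,

$$
\beta\cdot W_k+A_k\cdot h+\gamma_k=0, \tag{3}
$$

$$
q_k\,\beta\cdot h+A_k\cdot r=0. \tag{4}
$$

These identities hold at all points of $R_2$ near $\theta$.

Apply (4) at $\theta(s)$ for small $s$:

$$
q_k(s)\,\beta\cdot h(s)+\sum_lq_l(s)\,A_k\cdot W_l(s)=0 .
$$

By analyticity this holds for all $s$. Regularity of $\theta$ gives $A_k\cdot W_l=0$ for every $l\ne k$. Hence $A=0$.

Since $q\ne0$, identity (4) now gives $\beta\cdot h=0$ on $R_2$ near $\theta$. Varying the second move shows that

$$
0=\beta\cdot r(s)=\sum_lq_l(s)\,\beta\cdot W_l(s)
$$

for small $s$. Regularity gives $W\beta=0$, so $\beta=0$. Finally, (3) gives $\gamma=0$.

(b) Let $S$ consist of copies of a record with input $x$. There are another input $x'$ and a vector $\beta$ with $\beta\perp h,r$ and $\beta\cdot h'\ne0$, where $h'=x'+b$. Let $S'$ consist of copies of a record with input $x'$.

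Put $u=(\beta,0,-W\beta,0)$. At any point $\tilde\theta$,

$$
\langle u,\nabla f(\tilde\theta)\rangle=\tilde q^{\,\top}(\tilde W-W)\beta .
$$

On $R_2(S)$, the rows of $\tilde W-W$ lie in $\operatorname{span}\{h,r\}$, so $u\perp V_3(S)$. Along the first line for $x'$, the same expression equals $s(\beta\cdot h')\langle q'(s),q'(0)\rangle$, which is nonzero for small $s\ne0$. Thus $V_K(S)\ne V_K(S')$ for $K=2,3$.

For $K=1$, both gradients have output-bias coordinate $1$, so they are parallel only if they are equal. Equality would force $q=q'$ and then $h=h'$, which is false. Theorem 1(a) therefore applies in all three cases. ∎

## 5 DP with Fewer Records than Parameters

When $V=\mathbb R^d$ we have $\lambda\le C^2/d$, so Theorem 1 needs more than $d$ users. Its proof treats the changed user's entire update as signal. We now give a setting in which most of that update is noise whose law hardly matters.

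### 5.1 Assumption on the model

Let $L(\phi;z)$ be a loss with weights $\phi\in[-1,1]^d$. We enforce this constraint by writing $\phi=\sin\theta$ coordinatewise. This changes neither the function class nor the number of parameters. We run (1) with $B=1$ on

$$
\ell(\theta;z)=L(\sin\theta;z),\qquad g=\nabla\ell .
$$

Below, $U$ is uniform on the torus $(\mathbb R/2\pi\mathbb Z)^d$.

**Assumption 2 (Non-degenerate loss).** There are $G,\kappa>0$ such that, for every $z\in\mathcal Z$:

1. $L(\cdot;z)$ is analytic near the cube, and $|\partial_kL|\le G$ on the cube for all $k$.
2. $\mathbb E\,g_k(U;z)^2\ge G^2/\kappa$ for all $k$.
3. The Hessian of $\ell(\cdot;z)$ is invertible at some point.

We put $C=G\sqrt d$, so that $\|g\|\le C$.

**Remark 2: Applicability of Assumption 2.** The assumption places no diversity requirement on a dataset. Item 3 holds if all partial derivatives of $L$ are nonzero at some corner of the cube. Indeed, the Hessian of $\ell$ there is diagonal, with entries $\pm\partial_kL$.

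*Logistic regression.* With inputs in $\{\pm d^{-1/2}\}^d$, we have $|\partial_kL(\phi)|=a(\phi)/\sqrt d$, where $a>0$ and $a(\phi)+a(-\phi)=1$. The symmetry $U\mapsto-U$ shows that Assumption 2 holds with $C=1$ and $\kappa=8$.

*General analytic losses.* Suppose that item 1 holds with bound $G_0$. Adding the public linear term $2G_0\sum_k\phi_k$ puts every partial derivative in $[G_0,3G_0]$. Assumption 2 then holds with $G=3G_0$ and $\kappa=18$, and the server can subtract the known gradient of this term.

### 5.2 The aggregate at large local step sizes

For user $i$, write $\psi_i(w,\theta)=\sum_jw_j\,g(\theta;z_{ij})$. Define

$$
Y_\infty=\sum_{i=1}^N\Big[\psi_i(w_{i0},\theta)+\sum_{t=1}^{K-1}\psi_i(w_{it},U_{it})\Big], \tag{5}
$$

where the $U_{it}$ are independent uniform points, independent of the sampling weights.

**Lemma 3 (Convergence in total variation).** Under Assumption 2, there is a null set $\mathcal N\subset\mathbb R^d$ with the following property. If $\theta\notin\mathcal N$ and $N(K-2)\ge d$, then on every dataset $-Y/\eta$ converges to $Y_\infty$ in total variation as $\eta\to\infty$. The limit has a density.

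The condition on $K$ is nearly sharp. If $NK<d$ and all records are identical, the aggregate is an analytic function of $NK$ scalars and has no density.

*Proof.* By item 3 and analyticity, the Jacobian of $g(\cdot;z)$ is invertible almost everywhere. Hence $g(U;z)$ has a density, and

$$
\mathcal N=\{\theta:\langle n,g(\theta;z)\rangle=0\text{ for some }n\in\mathbb Z^d\setminus\{0\},\ z\in\mathcal Z\}
$$

is null. We omit the user index when treating one user.

*Step 1: weak convergence.* We claim that the weights, together with $\theta_1,\dots,\theta_{K-1}$ modulo $2\pi$, converge in law to the weights and independent uniform points.

Assume this for $(w_0,\dots,w_{t-1},\theta_1,\dots,\theta_t)$. Let $a\in\mathbb R^D$ and $n\in\mathbb Z^d\setminus\{0\}$. By (1),

$$
\Big|\mathbb E\big[e^{\mathrm i\langle a,w_t\rangle+\mathrm i\langle n,\theta_{t+1}\rangle}\mid\text{past}\big]\Big|
\le\exp\Big(-\frac{\big(a_1-\eta\langle n,g(\theta_t;z_1)\rangle\big)^2}{2D}\Big).
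$$

For $t=0$, the inner product on the right is a nonzero constant. For $t\ge1$, its limiting law has no atom at zero. In both cases the right side tends to zero in probability. For $n=0$, we use that $w_t$ is independent of the past. Convergence of characteristic functions completes the induction.

*Step 2: perturbing the weights at separated scales.* Weak convergence does not preserve DP, so we now strengthen it.

Let $w^*$ have the law of the weights, and let $\theta_t^*$ be the resulting iterates. For $1\le t\le K-2$, put $h_t=\eta^{-(K-1-t)}$ and

$$
w_{t1}=w^*_{t1}+h_ty_t,
$$

where the $y_t$ are independent and uniform on $[0,1]$. Leave all other weights unchanged. This alters the law of the weights by $o(1)$ in total variation, so it suffices to study the perturbed process.

Set $h_{K-1}=1$ and write $\theta_t=\theta_t^*+h_te_t$. Then $e_1=0$, and for $1\le t\le K-2$,

$$
e_{t+1}=\frac{e_t}{\eta}-y_t\,g(\theta_t^*+h_te_t;z_1)-\frac{\psi(w_t^*,\theta_t^*+h_te_t)-\psi(w_t^*,\theta_t^*)}{h_t}. \tag{6}
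$$

Let $\Xi_\eta$ collect all users' starred weights and starred iterates modulo $2\pi$. Let $y\in[0,1]^{N(K-2)}$ collect their perturbations. By periodicity, (6) expresses $-Y/\eta$ as $\Phi_\eta(\Xi_\eta,y)$, where $\Phi_\eta(\Xi,y)$ is defined for every list $\Xi$ of weights $w_t$ and torus points $U_t$.

As $\eta\to\infty$, recursion (6) tends to

$$
e_{t+1}=-y_t\,g(U_t;z_1)-H_te_t,\qquad H_t=\partial_\theta\psi(w_t,U_t).
$$

To see this, write the difference quotient as an integral of $\partial_\theta\psi$. By induction on $t$, the convergence holds together with first derivatives in $y$, uniformly for $\Xi$ in compact sets.

Thus $\Phi_\eta\to\Phi$ in the same sense, where each user contributes to $\Phi$ the vector

$$
\psi(w_0,\theta)+\sum_{t=1}^{K-2}\psi(w_t,U_t)+\psi(w_{K-1},\,U_{K-1}+Ay).
$$

Here $y$ denotes that user's perturbations, and column $t$ of $A$ is $\pm H_{K-2}\cdots H_{t+1}\,g(U_t;z_1)$.

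*Step 3: the limit map has full rank.* Give $\Xi$ the limiting law from Step 1. The matrix $A$ does not involve $U_{K-1}$. Hence $U'=U_{K-1}+Ay$ is uniform and independent of the weights, of $y$ and of the earlier $U_t$. It follows that $\Phi(\Xi,y)$ has the law of $Y_\infty$.

The derivative of $\Phi$ in $y_t$ is

$$
\pm\,\partial_\theta\psi(w_{K-1},U')\,H_{K-2}\cdots H_{t+1}\,g(U_t;z_1).
$$

All matrices in this product are almost surely invertible, because $\det\partial_\theta\psi$ is a nonzero analytic function of $(w,\theta)$.

Condition on the weights and on $U'$, and reveal $U_{K-2},\dots,U_1$ in this order. Each new column is a known invertible matrix applied to an independent vector with a density. So the $N(K-2)\ge d$ columns from all users have a joint density, and they have rank $d$ almost surely. By Fubini's theorem, for almost every $\Xi$ the Jacobian of $\Phi(\Xi,\cdot)$ has rank $d$ almost everywhere.

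*Step 4: conclusion.* Along any sequence $\eta\to\infty$, Step 1 and Skorokhod's representation theorem let us assume that $\Xi_\eta\to\Xi$ almost surely. Then $\Phi_\eta(\Xi_\eta,\cdot)\to\Phi(\Xi,\cdot)$ in $C^1$. By (F4), the conditional laws converge in total variation to a law with a density. Averaging and applying bounded convergence proves the lemma. ∎

### 5.3 DP guarantee and accuracy

Let $\bar g=\frac1{ND}\sum_{i,j}g(\theta;z_{ij})$ be the full gradient at the global model. The server estimates it by $\hat g=-Y/(N\eta)$.

**Theorem 3 (DP with about $\sqrt d$ users).** There is an absolute constant $c_0$ for which the following holds. Let Assumption 2 hold, let $\epsilon,\delta\in(0,1)$, and put $\tau=\log(c_0d/\delta)$. Suppose that $D\ge1$ and

$$
N\ge\frac{c_0\,\kappa\,\tau^{3/2}\sqrt d}{\epsilon},\qquad K\ge\max\Big\{\tau,\ \frac{c_0\,\kappa\,\tau^2d}{N\epsilon^2}\Big\}. \tag{7}
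$$

Then for every $\theta\notin\mathcal N$, there is an $\eta_0$, independent of the dataset, such that for all $\eta\ge\eta_0$:

(a) The round is user-level $(\epsilon,\delta)$-DP on all datasets.

(b) On every dataset, $\mathbb E\|\hat g-\bar g\|^2\le3KC^2/N$.

In particular, if $N\le d$ and $K$ is the smallest integer allowed by (7), then

$$
\mathbb E\|\hat g-\bar g\|^2=O\Big(\frac{\kappa\,\tau^2C^2d}{N^2\epsilon^2}\Big).
$$

*Proof.* We first prove that $Y_\infty$ is $(\epsilon,\delta/2)$-DP for every $\theta$. Assumption 2 forces $\kappa\ge1$. For large $c_0$, we therefore have $N\ge2$, $K\ge3$ and $N(K-2)\ge d$.

We will use the identity

$$
g_k(U;z)=\cos U_k\cdot\partial_kL(\sin U;z). \tag{8}
$$

Given $\sin U$, the signs of the $\cos U_k$ are independent and uniform. Hence $\mathbb Eg(U;z)=0$. Moreover, $\mathbb E\Sigma_S(U)$ is diagonal, with entries at least $G^2/\kappa$.

*Step 1: the other users supply Gaussian noise.* Condition on the points $U_{it}$ of the unchanged users. There are $(N-1)(K-1)\ge NK/3$ of them. The corresponding terms of (5) sum to a Gaussian with covariance $\sum_{i,t}\Sigma_{S_i}(U_{it})$.

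By (F3), this covariance is at least $\sigma^2I$, where

$$
\sigma^2=\frac{NKG^2}{6\kappa},
$$

except with probability $d\exp(-NK/(24\kappa d))\le de^{-\tau}$.

Outside this event, $Y_\infty$ is a post-processing of $Q+J+\sigma Z$. Here $Z$ is a standard Gaussian vector, $Q$ is the changed user's first term in (5), and $J$ is the sum of that user's other terms. These three vectors are independent.

*Step 2: the term $J$ is almost invisible.* By (8), we can write $J_k=\sum_{t\ge1}\varsigma_{tk}b_{tk}$, where the $\varsigma_{tk}$ are independent uniform signs, independent of the array $b$.

Given the points $U_t$, the variables $b_{tk}$ are Gaussian and independent across $t$. Their means are at most $G$ in absolute value, and their variances are at most $G^2$. Thus $\sum_tb_{tk}^2$ is stochastically dominated by $2KG^2+2G^2\chi_K^2$.

We have $\Pr[\chi_K^2>2K+3\tau]\le e^{-\tau}$ and $K\ge\tau$. So, except with probability $de^{-\tau}$,

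$$
\sum_tb_{tk}^2\le12KG^2=\rho\sigma^2\quad\text{for all }k,\qquad\text{where }\rho=\frac{72\kappa}N\le1 .
$$

Condition on such an array. The $J_k$ are now independent and centered, with $\mathbb Ee^{aJ_k}\le e^{a^2\rho\sigma^2/2}$. The density ratio of $J_k+\sigma Z_k$ to $\sigma Z_k$ is

$$
\mathcal L_k(u)=\mathbb E\exp\Big(\frac{uJ_k}{\sigma^2}-\frac{J_k^2}{2\sigma^2}\Big).
$$

Jensen's inequality and the moment bound give

$$
-\frac\rho2\le\log\mathcal L_k(u)\le\frac{\rho u^2}{2\sigma^2}.
$$

Under either law, $|u|>2\sigma\sqrt\tau$ has probability at most $2e^{-\tau}$. Hence the two laws of coordinate $k$ are $(2\rho\tau,2e^{-\tau})$-close.

By (7), we have $2\rho\tau\sqrt{2d\tau}\le\epsilon/6$ for large $c_0$. Applying (F2) and removing the conditioning shows that $J+\sigma Z$ and $\sigma Z$ are $(\epsilon/3,\,O(de^{-\tau}))$-close.

*Step 3: the term $Q$ is a small shift.* Let $Q'$ and $J'$ correspond to the replacement dataset. By Lemma 1, $\|Q-Q'\|\le6C\sqrt\tau$, except with probability $2\sqrt2e^{-\tau}$.

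For large $c_0$, (7) gives $\sigma\ge30C\tau/\epsilon$. By (F1), $Q+\sigma Z$ and $Q'+\sigma Z$ are $(\epsilon/3,\,4e^{-\tau})$-close.

Now use the chain

$$
Q+J+\sigma Z,\qquad Q+\sigma Z,\qquad Q'+\sigma Z,\qquad Q'+J'+\sigma Z.
$$

Together with Step 1, it shows that $Y_\infty$ is $(\epsilon,O(de^{-\tau}))$-DP. The additive term is at most $\delta/2$ for large $c_0$.

*Step 4: finite step sizes.* There are finitely many datasets. By Lemma 3, for all large $\eta$ the law of $-Y/\eta$ is within $\delta/8$ of that of $Y_\infty$ in total variation, on every dataset. This adds at most $(1+e^\epsilon)\delta/8\le\delta/2$ to the additive term, which proves (a).

Finally, $\mathbb EY_\infty=N\bar g$, and each of the $NK$ independent terms of (5) has second moment at most $2C^2$. Hence

$$
\mathbb E\|Y_\infty/N-\bar g\|^2\le2KC^2/N.
$$

Since $\|\hat g\|\le(C/N)\sum_{i,t,j}|w_{itj}|$ for every $\eta$, the squared errors are uniformly integrable, so their expectations converge. Increasing $\eta_0$ if necessary proves (b). ∎

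**Remark 3: Multiple rounds.** Suppose that the server performs $T$ updates $\theta\leftarrow\theta-\gamma\hat g$ with a fixed $\gamma>0$, starting outside $\mathcal N$. In the limiting process, each new global model has a density and so avoids $\mathcal N$ almost surely. Induction and bounded convergence then extend Lemma 3 to the whole transcript.

The privacy bound for $Y_\infty$ holds at every $\theta$. Hence, for sufficiently large $\eta$, the transcript satisfies the usual $T$-fold composition bound.

### 5.4 Comparison of DP mechanisms

Consider the logistic regression of Remark 2, at a generic global model. Let $ND<d$ and let $N$ satisfy (7).

| Method | Added noise | DP on all datasets | Mean squared error |
|---|---|---|---|
| FedSGD with Gaussian sampling | None | Fails for every $\delta<1$ | $O(1/N)$ |
| Full gradients with the Gaussian mechanism | Isotropic | User-level $(\epsilon,\delta)$ | $O\big(d\log(2/\delta)/(N\epsilon)^2\big)$ |
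| FedAvg with Gaussian sampling and large $\eta$ | None | User-level $(\epsilon,\delta)$ | $O\big(d\log^2(2d/\delta)/(N\epsilon)^2\big)$ |

For example, take $D=1$, $N=d^{2/3}$, $\delta=d^{-2}$ and $\epsilon=d^{-1/12}$. In the last row, the privacy loss, the error and the ratio of records to parameters all tend to zero.

## 6 Discussion and Future Work

**The step size in Theorem 3.** The theorem shows that over-parameterization alone does not force noise addition. It is not a practical recipe. The first local step carries the gradient signal, and the later steps only spread the sampling noise.

The proof gives no bound on $\eta_0$, which depends on the loss, the record domain, the global model and the other parameters. It also uses the fine digits of real-valued weights. Whether a step size polynomial in $d$ suffices is open.

**The eigenvalue in Theorem 2.** This result allows ordinary step sizes and needs no reparametrization. However, $\lambda$ may be extremely small. Quantitative bounds for specific architectures would show whether the effect matters at realistic cohort sizes.

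**Ordinary minibatches.** All our results use continuous sampling weights, as do the positive results of [1]. They do not cover uniformly sampled minibatches or finite-precision aggregation.

## 7 Related work

The closest work is [1], whose sampling model and threat model we adopt. Theorem 1 extends its span condition and its eigenvalue bound to FedAvg. Theorems 2 and 3 establish privacy in settings where that span condition fails.

Elkordy et al. [2] bound average leakage under SA. Ngo et al. [11] use a fixed-dimensional central limit theorem and an audit to show that SA gives weak protection to high-dimensional updates. Noiseless privacy [12] and Gaussian membership inference privacy [13] draw their guarantees from randomness in the data, whereas our datasets are arbitrary. Hyland and Tople [14] study the intrinsic privacy of SGD empirically.

Gaussian mixing of records is known to give DP under a lower bound on the smallest eigenvalue of the data covariance [15, 16]. Hu et al. [17] analyze when random projections give privacy without additive noise. These works concern a random linear map of the data or gradients. Our results rely on the nonlinear dependence of later gradients on earlier weights.

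Several ideas in our proofs come from other fields. Reachable sets and their relation to Lie brackets are standard in discrete-time control [18]. Lemma 2 rests on Fefferman's theorem [9]. Step 1 of Lemma 3 is an instance of the method of arbitrary functions of Poincaré and Hopf [19].

Kong and Tao [20] showed that gradient descent with a large step on a multiscale objective behaves statistically like a noisy iteration. DP needs control of every event, and Lemma 3 provides this through convergence in total variation.

## 8 Conclusions

With Gaussian sampling, a finite record domain and exact arithmetic, the span obstruction for FedSGD does not extend to FedAvg. For analytic losses and many users, DP is decided by the span of reachable gradients. Four local steps fill this span for generic tanh networks with a learned input offset and a wide first layer.

For non-degenerate losses in the sine parametrization and sufficiently large local steps, about $\sqrt d$ users obtain worst-case DP from sampling noise alone, with nearly the accuracy of the Gaussian mechanism.
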